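\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{The ``Law'' of the Unconscious Contrastive Learner:\\
A Short Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two modalities that were each aligned with a third are routinely compared by taking the inner product of their representations. Che and Eysenbach (2025) justified this practice with a ``Law'': under three assumptions, the probability ratio between the unpaired modalities is an increasing function of that inner product, expressible through a modified Bessel function. Their proof imports the normalizing constant of the von Mises--Fisher distribution and leaves monotonicity to the reader. This paper gives a short, self-contained proof that evaluates no integral. By symmetry alone, the ratio is a power series with positive coefficients in one plus the inner product, so it is increasing. Taking the Laplacian of one polynomial identity then shows that the coefficients are those that define the Bessel function.
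\end{abstract}

\section{Introduction}

Contrastive models are often asked to make comparisons they were never trained on. Given an image encoder and an audio encoder that were each aligned with text, a user can search for the sound that goes with a picture by ranking inner products. The Bayesian answer to the same query looks quite different, since it averages over every caption that might link the two. \citet[Lemma~2]{che2025} give conditions under which the two answers agree, and call their result the ``Law'' of the Unconscious Contrastive Learner. They obtain it by recognizing the average as a known integral over a high-dimensional sphere. How much of the theory behind that integral does the ``Law'' need?

Our proof replaces it with two elementary ideas. The \textit{first idea} is that the moments of a projection of a uniform unit vector depend only on the length of the vector we project onto, and that the odd moments vanish while the even ones are positive. This already shows that the probability ratio is an increasing function of the inner product. The \textit{second idea} is to get the values of the moments by differentiating, which takes one line and yields the Bessel formula.

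The contribution of this paper is the resulting proof. It covers every part of the ``Law'' (dependence on the inner product, monotonicity, and the closed form) in every dimension, and the only fact it uses about Bessel functions is their definition. The formula in the original statement has a misprinted argument. We prove the formula that the original proof derives, with its constant restored, and Appendix~\ref{app:statement} shows that this correction is necessary.

\section{Related Work}

Aligning many modalities through a shared one is the basis of ImageBind \citep{girdhar2023} and LanguageBind \citep{zhu2023}. The closest work to ours is \citet{che2025}, to whom the problem, the assumptions, the ``Law'' and the marginalization step (our Lemma~\ref{lem:marginal}) are all due. Their assumptions draw on the view of contrastive critics as density ratios \citep{ma2018,poole2019} and on the uniformity of normalized representations \citep{wang2020}. Similar assumptions have been used to infer intermediate states for planning \citep{eysenbach2024,park2026}. We know of no other proof of the ``Law.''

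The average of an exponential over a sphere is a classical object, and we claim no new facts about it. It is the von Mises--Fisher normalizer of directional statistics \citep{mardia2000,dhillon2003}, which \citet{kitagawa2022} use to integrate products of powers of two such densities. It also appears, together with its monotonicity, in mean value formulas for the modified Helmholtz equation \citep{kuznetsov2022}. Both of our tools are old as well. Reducing a rotation-invariant vector to one coordinate is standard for spherical distributions \citep{schoenberg1938}, and computing spherical averages with the Laplacian is the idea behind the formula of \citet{pizzetti1909}; see also \citet{debie2007}. We borrow these ideas, but our proof invokes none of these results.

\section{Preliminaries}
\label{sec:prelims}

This section sets out the problem and assumptions of \citet{che2025}.

\subsection{Problem Statement}

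Let $A,B,C$ be three modalities with joint distribution $p(a,b,c)$, and let $\phi_A,\phi_B,\phi_C$ be encoders with values in $\R^d$, $d\ge1$. The encoders are trained on $(A,B)$ pairs and on $(B,C)$ pairs, with the inner product as the critic. We want the ratio $p(c\mid a)/p(c)$ for the remaining pair. Densities may be taken with respect to the marginal laws themselves, and identities between densities hold almost everywhere. We write $Z=\phi_B(B)$ for the bridge representation and $Z_1$ for its first coordinate.

\subsection{Key assumptions}

Training enters the analysis only through the last two of the following assumptions.

\begin{assumption}\label{as:markov}
$A$ and $C$ are independent conditionally on $B$.
\end{assumption}

\begin{assumption}\label{as:ratio}
There are constants $K_1,K_2>0$ such that
\[
\frac{p(a,b)}{p(a)p(b)}=K_1e^{\phi_A(a)^\top\phi_B(b)},
\qquad
\frac{p(b,c)}{p(b)p(c)}=K_2e^{\phi_B(b)^\top\phi_C(c)}.
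\]
\end{assumption}

\begin{assumption}\label{as:uniform}
All representations have unit norm, and $Z$ is uniform on $\mathbb{S}^{d-1}$.
\end{assumption}

The original statement also asks that $\phi_A(A)$ and $\phi_C(C)$ be uniform, which is not needed.

\subsection{The Bessel function}

The modified Bessel function is defined by
$I_\nu(\kappa)=\sum_{k\ge0}\frac{(\kappa/2)^{2k+\nu}}{k!\,\Gamma(k+\nu+1)}$.
The function that appears in the ``Law'' is therefore
\begin{equation}\label{eq:G}
G(\kappa)\triangleq\frac{(2\pi)^{d/2}I_{d/2-1}(\kappa)}{\kappa^{d/2-1}}
=2\pi^{d/2}\sum_{k\ge0}\frac{\kappa^{2k}}{4^k\,k!\,\Gamma(k+d/2)},
\end{equation}
where the series gives the value at $\kappa=0$. Since $\Gamma(s+1)=s\Gamma(s)$, the coefficient of $\kappa^{2k}$ is the coefficient of $\kappa^{2k-2}$ divided by $2k(2k+d-2)$.

\section{Reasoning over Contrastive Representations by Symmetry}
\label{sec:law}

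We first write the probability ratio as an average over the bridge, and then use the symmetry of the bridge to read off what that average is.

\subsection{Marginalizing over the Bridge}

\begin{lemma}[\citealp{che2025}]\label{lem:marginal}
Under Assumptions~\ref{as:markov} and~\ref{as:ratio},
\[
\frac{p(c\mid a)}{p(c)}=K_1K_2\,\E\bigl[e^{w^\top Z}\bigr],
\qquad\text{where } w=\phi_A(a)+\phi_C(c).
\]
\end{lemma}

\begin{proof}
The assumptions give
$p(a,b,c)=p(a\mid b)\,p(c\mid b)\,p(b)=p(a)\,p(c)\,K_1K_2\,e^{w^\top\phi_B(b)}\,p(b)$.
Integrate over $b$ and divide by $p(a)p(c)$.
\end{proof}

\subsection{Building intuition via symmetry}

Lemma~\ref{lem:marginal} says that the bridge sees the two representations only through their sum $w$. A uniform bridge has no preferred direction, so only the length of $w$ can matter. It also weights $z$ and $-z$ equally, which turns the exponential into a hyperbolic cosine, so a longer $w$ gives a larger average. Finally, the sum of two unit vectors is long exactly when their inner product is large. The first half of the proof below is this observation written as a power series.

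\subsection{Proof of the ``Law''}

\begin{lemma}[The ``Law'' of the Unconscious Contrastive Learner]\label{lem:main}
Under Assumptions~\ref{as:markov}--\ref{as:uniform},
\[
\frac{p(c\mid a)}{p(c)}=g\bigl(\phi_A(a)^\top\phi_C(c)\bigr),
\qquad\text{where }\;
g(x)=\frac{K_1K_2}{G(0)}\,G\bigl(\sqrt{2+2x}\bigr),
\]
and $g$ is \textbf{strictly increasing} on $[-1,1]$.
\end{lemma}

In particular, ranking candidates by inner product is the same as ranking them by probability ratio.

\begin{proof}
\emph{Monotonicity.} The law of $Z$ is invariant under orthogonal maps. So for every $w\in\R^d$, the variable $w^\top Z$ is symmetric and is distributed as $\|w\|Z_1$. Its odd moments vanish, and its even moments satisfy
\begin{equation}\label{eq:moments}
\frac{\E\bigl[(w^\top Z)^{2k}\bigr]}{(2k)!}=\alpha_k\|w\|^{2k},
\qquad\text{where }\;
\alpha_k\triangleq\frac{\E[Z_1^{2k}]}{(2k)!}>0 .
\end{equation}
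As $w^\top Z$ is bounded, we can average the exponential series term by term:
\begin{equation}\label{eq:series}
\E\bigl[e^{w^\top Z}\bigr]=\sum_{k\ge0}\alpha_k\|w\|^{2k}.
\end{equation}
In Lemma~\ref{lem:marginal} we have $\|w\|^2=2+2x$ with $x=\phi_A(a)^\top\phi_C(c)$. The ratio is therefore $K_1K_2\sum_k\alpha_k(2+2x)^k$, a strictly increasing function of $x\in[-1,1]$.

\emph{Closed form.} Both sides of \eqref{eq:moments} are polynomials in $w$. For $k\ge1$, apply $\Delta=\sum_i\partial^2/\partial w_i^2$ to them. By the chain rule,
\[
\Delta\,\frac{(w^\top Z)^{2k}}{(2k)!}=\|Z\|^2\,\frac{(w^\top Z)^{2k-2}}{(2k-2)!},
\qquad
\Delta\|w\|^{2k}=2k(2k+d-2)\,\|w\|^{2k-2}.
\]
Since $\|Z\|=1$, the left side of \eqref{eq:moments} becomes $\alpha_{k-1}\|w\|^{2k-2}$, and so
\[
\alpha_{k-1}=2k(2k+d-2)\,\alpha_k .
\]
The coefficients in \eqref{eq:G} obey the same recursion, and $\alpha_0=1$. Hence $\sum_k\alpha_k\kappa^{2k}=G(\kappa)/G(0)$.
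\end{proof}

The assumptions also fix the constants. Integrating Assumption~\ref{as:ratio} against $p(b)$ and using \eqref{eq:series} with $\|w\|=1$ gives $K_1=K_2=G(0)/G(1)$. For example, when $d=3$ the recursion gives $\alpha_k=1/(2k+1)!$, so that $g(x)=\sinh(\kappa)/(\kappa\sinh^2 1)$ with $\kappa=\sqrt{2+2x}$.

\subsection{Extension to an Unnormalized Bridge}

The monotonicity argument never needed the values of the $\alpha_k$. It therefore applies to other rotation-invariant bridges, such as an isotropic Gaussian, and to critics trained at different temperatures.

\begin{lemma}\label{lem:extension}
Let Assumption~\ref{as:markov} hold, and let Assumption~\ref{as:ratio} hold with its two exponents multiplied by $\beta_1>0$ and $\beta_2>0$. Suppose that $\phi_A$ and $\phi_C$ have unit norm, that the law of $Z$ is invariant under orthogonal maps, that $Z$ is not almost surely zero, and that $\E[e^{(\beta_1+\beta_2)\|Z\|}]<\infty$. Then $p(c\mid a)/p(c)$ is a strictly increasing function of $x=\phi_A(a)^\top\phi_C(c)$.
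\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:marginal} to the encoders $\beta_1\phi_A$, $\phi_B$, $\beta_2\phi_C$, for which $\|w\|^2=\beta_1^2+\beta_2^2+2\beta_1\beta_2x$. The coordinates of $Z$ share one law, so $Z_1$ is not almost surely zero and \eqref{eq:moments} holds as before. Equation~\eqref{eq:series} follows by dominated convergence, and its right side is strictly increasing in $\|w\|^2$.
\end{proof}

\section{What the new proof removes}

\citet{che2025} proceed from Lemma~\ref{lem:marginal} by writing $w=\kappa\mu$ with $\|\mu\|=1$ and quoting the von Mises--Fisher normalizer, $\int_{\mathbb{S}^{d-1}}e^{\kappa\mu^\top z}\,dz=G(\kappa)$. This is brief on the page because the quoted formula is itself the closed form being sought. Its standard derivation changes to spherical coordinates, computes the area of $\mathbb{S}^{d-2}$, and identifies the remaining integral through Poisson's representation of $I_\nu$. That representation is in turn derived from the series using beta integrals and the duplication formula for $\Gamma$ \citep{watson1944}. Table~\ref{tab:compare} compares what the two proofs require.

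\begin{table}[h]
\centering\small
\begin{tabular}{@{}p{0.25\linewidth}p{0.39\linewidth}p{0.28\linewidth}@{}}
\toprule
Part of the ``Law'' & Via the von Mises--Fisher normalizer & Via symmetry\\
\midrule
Ratio depends only on $x$ & Deduced from the closed form & $w^\top Z\sim\|w\|Z_1$\\[3pt]
Ratio increases with $x$ & Needs a further argument about $I_\nu(\kappa)/\kappa^\nu$ & Even moments are positive\\[3pt]
Closed form & Spherical coordinates, area of the sphere, Poisson's integral & Laplacian of \eqref{eq:moments}\\[3pt]
The case $x=-1$ & Separate, as $\mu=w/\|w\|$ is undefined & No separate case\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs after Lemma~\ref{lem:marginal}.}
\label{tab:compare}
\end{table}

One could complete the original proof with other derivations of the normalizer, but those we know also bring in more than the chain rule. The method of \citet{folland2001} obtains the moments from Gaussian integrals in polar coordinates, and the mean value formula in \citet{kuznetsov2022} rests on the Euler--Poisson--Darboux equation.

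\section{Conclusion}

The ``Law'' has two parts, and each has a one-line reason. Direct comparison ranks candidates correctly because the bridge is rotation invariant and even moments are positive. The link function is a Bessel function because the bridge has unit norm, which fixes the ratio of consecutive moments.

\paragraph{Limitations.}
Like the original, our proof treats the assumptions as exact, and it does not say how closely trained encoders satisfy them. We have not revisited the separate result of \citet[Lemma~3]{che2025} on squared-distance critics, which is a direct Gaussian calculation.

{\footnotesize
\begin{thebibliography}{99}

\bibitem[Che and Eysenbach(2025)]{che2025}
Y.~Che and B.~Eysenbach.
The ``law'' of the unconscious contrastive learner: Probabilistic alignment of unpaired modalities.
In \emph{ICLR}, 2025. arXiv:2501.11326.

\bibitem[De~Bie and Sommen(2007)]{debie2007}
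H.~De~Bie and F.~Sommen.
Spherical harmonics and integration in superspace.
arXiv:0705.3148, 2007.

\bibitem[Dhillon and Sra(2003)]{dhillon2003}
I.~S. Dhillon and S.~Sra.
Modeling data using directional distributions.
Technical report, University of Texas at Austin, 2003.

\bibitem[Eysenbach et~al.(2024)]{eysenbach2024}
B.~Eysenbach, V.~Myers, R.~Salakhutdinov, and S.~Levine.
Inference via interpolation: Contrastive representations provably enable planning and inference.
arXiv:2403.04082, 2024.

\bibitem[Folland(2001)]{folland2001}
G.~B. Folland.
How to integrate a polynomial over a sphere.
\emph{American Mathematical Monthly}, 108:446--448, 2001.

\bibitem[Girdhar et~al.(2023)]{girdhar2023}
R.~Girdhar et~al.
ImageBind: One embedding space to bind them all.
In \emph{CVPR}, 2023.

\bibitem[Kitagawa and Rowley(2022)]{kitagawa2022}
T.~Kitagawa and J.~Rowley.
The $f$-divergence of a von Mises--Fisher distribution from some reference distributions.
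arXiv:2202.05192, 2022.

\bibitem[Kuznetsov(2022)]{kuznetsov2022}
N.~Kuznetsov.
Mean value properties of solutions to the modified Helmholtz equation and related topics (a survey).
arXiv:2208.12840, 2022.

\bibitem[Ma and Collins(2018)]{ma2018}
Z.~Ma and M.~Collins.
Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency.
In \emph{EMNLP}, 2018.

\bibitem[Mardia and Jupp(2000)]{mardia2000}
K.~V. Mardia and P.~E. Jupp.
\emph{Directional Statistics}. Wiley, 2000.

\bibitem[Park et~al.(2026)]{park2026}
J.~Park, S.~Son, J.~Shin, J.~Lee, H.~J. Kim, and B.~Eysenbach.
Hyperspherical contrastive representations unlock planning and exploration.
arXiv:2610.20409, 2026.

\bibitem[Pizzetti(1909)]{pizzetti1909}
P.~Pizzetti.
Sulla media dei valori che una funzione dei punti dello spazio assume alla superficie di una sfera.
\emph{Rendiconti Lincei}, 18:182--185, 1909.

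\bibitem[Poole et~al.(2019)]{poole2019}
B.~Poole, S.~Ozair, A.~van~den Oord, A.~Alemi, and G.~Tucker.
On variational bounds of mutual information.
In \emph{ICML}, 2019.

\bibitem[Schoenberg(1938)]{schoenberg1938}
I.~J. Schoenberg.
Metric spaces and completely monotone functions.
\emph{Annals of Mathematics}, 39:811--841, 1938.

\bibitem[Wang and Isola(2020)]{wang2020}
T.~Wang and P.~Isola.
Understanding contrastive representation learning through alignment and uniformity on the hypersphere.
In \emph{ICML}, 2020.

\bibitem[Watson(1944)]{watson1944}
G.~N. Watson.
\emph{A Treatise on the Theory of Bessel Functions}, 2nd edition.
Cambridge University Press, 1944.

\bibitem[Zhu et~al.(2023)]{zhu2023}
B.~Zhu et~al.
LanguageBind: Extending video-language pretraining to N-modality by language-based semantic alignment.
arXiv:2310.01852, 2023.

\bibitem[Zimmermann et~al.(2021)]{zimmermann2021}
R.~S. Zimmermann, Y.~Sharma, S.~Schneider, M.~Bethge, and W.~Brendel.
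Contrastive learning inverts the data generating process.
In \emph{ICML}, 2021.

\end{thebibliography}
}

\appendix

\section{The Misprint in the Original Statement}
\label{app:statement}

Lemma~2 of \citet{che2025} displays the Bessel expression in \eqref{eq:G} evaluated at the inner product $x$. Its proof instead arrives at $G(\|\phi_A+\phi_C\|)=G(\sqrt{2+2x})$, having dropped the factor $K_1K_2$ and the density $1/G(0)$ of the uniform distribution. Our Lemma~\ref{lem:main} is the latter formula with these two constants kept.

The displayed version cannot hold literally, even up to a constant. To see this, we use a model of the kind studied by \citet{zimmermann2021}. Let $d=2$, let the encoders be identity maps on the unit circle, and let $B$ be uniform. Given $B=b$, draw $A$ and $C$ independently with density $z\mapsto\frac{G(0)}{G(1)}e^{z^\top b}$ relative to the uniform distribution. This kernel integrates to one by \eqref{eq:series} and is symmetric in $z$ and $b$. So $A$ and $C$ are uniform too, and all the original assumptions hold. The displayed function is then $2\pi I_0(x)$, which is even, whereas the true ratio $g$ is strictly increasing. Both are continuous and $A^\top C$ has support $[-1,1]$, so no constant multiple of the displayed function equals the ratio almost surely.

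\end{document}
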